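# Efficient two-step estimation of a multivariate subordinator with stable margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $d$-dimensional subordinator with stable margins, whose componentwise jumps larger than $\varepsilon$ are observed on $[0,t]$. All parameters are estimated by a simple first step and one Newton step on the full likelihood. We prove that this estimate is asymptotically normal and locally asymptotically minimax as the expected number of observed jumps tends to infinity in every component. Two models are treated. In the first, $d$ is fixed, the marginal parameters may differ, and the Lévy copula belongs to a regular homogeneous family such as the Clayton or Hüsler–Reiss family. In the second, the margins are equal, the Lévy copula is Clayton with parameter $\delta$, and $d$ may grow at any speed. In this model, with $N\to\infty$ expected jumps per component and $d\to\infty$, the optimal asymptotic variance for the stability index $\alpha$ is $\alpha^2\Gamma(1+1/\delta)/(N(\log d)^{1/\delta})$, whereas $\alpha\delta$ is estimated at rate $\sqrt{Nd}$. For the Clayton family we also extend the limit theorem of Esmaeili and Klüppelberg to every fixed dimension and to different margins, and we correct its covariance matrix.

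## 1 Introduction

Esmaeili and Klüppelberg [8] studied maximum likelihood estimation for a bivariate stable subordinator with a Clayton Lévy copula, based on the jumps which exceed $\varepsilon$ in both components. In [9] they introduced an IFM (inference functions for margins) procedure, which fits the margins first and then estimates the dependence parameter from the common jumps. Their main result, Th. 4.8 of [9], concerns asymptotic normality in dimension two, with equal margins and under a non-degeneracy assumption. Limit laws for different margins, higher dimensions and the full likelihood are not derived there, and efficiency is assessed by simulation.

We treat all these questions, and construct a two-step estimate which loses no efficiency. Two effects appear which are invisible in the bivariate model.

Firstly, different stability indices produce sample sizes of different orders. For a Clayton copula, fixed $d$ and $t$, indices $\alpha_1\ge\dots\ge\alpha_d$ and $\varepsilon\to0$, the optimal rate for the dependence parameter is $\varepsilon^{-\alpha_2/2}$. The IFM estimate has rate $\varepsilon^{-\alpha_d/2}$.

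Secondly, the dimension itself carries information. For a Clayton copula with equal margins, our theorem needs no relation between $d$ and the number $N\to\infty$ of expected jumps per component. As $d\to\infty$ the optimal rates are $\sqrt{N(\log d)^{1/\delta}}$ for $\alpha$ and $\delta$, and $\sqrt{Nd}$ for their product. We find the exact constants. The efficiency of the IFM estimate of $\alpha$ then tends to zero.

For a single stable subordinator we refer to Basawa and Brockwell [2]. The parameterisation by the jump intensity is due to Höpfner and Jacod [12]; see Brouste and Masuda [4] for a related device under discrete sampling. Grothe and Nicklas [10] point out that the restriction to common jumps wastes information, and study a sequential alternative by simulation. Brück, Engelke and Volgushev [5] obtain consistent estimates for Hüsler–Reiss Lévy processes from increments, an observation scheme which we do not consider.

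Our likelihood is a censored likelihood in the sense of extreme value statistics; see Huser, Davison and Genton [13] and Bienvenüe and Robert [3] for standardised margins. For distributional Archimedean copulas with known margins, Hofert, Mächler and McNeil [11] observed a mean squared error of order $1/(nd)$ in simulations. We know of no earlier efficiency theory for Lévy copulas with different indices or growing dimension.

Section 2 describes the models and Section 3 the estimates. The main theorem is proved in Section 4, and Section 5 contains the comparison with the IFM method. Two longer proofs are given in the Appendix.

## 2 Preliminaries

#### The Lévy copula

Let $\mathbf S$ be a driftless subordinator in $\mathbb R_+^d$, $d\ge2$, with marginal tail integrals $c_kx^{-\alpha_k}$, where $c_k>0$ and $0<\alpha_k<1$. Following Kallsen and Tankov [15], Th. 3.6, we specify its Lévy measure by
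$$\Pi([x_1,\infty)\times\dots\times[x_d,\infty))=\mathfrak C_\delta(c_1x_1^{-\alpha_1},\dots,c_dx_d^{-\alpha_d}).$$
The parameter $\delta$ ranges over an open convex subset of $\mathbb R^q$. We assume that the Lévy copula $\mathfrak C_\delta$ is homogeneous of order one and that
$$\mathfrak C_\delta(e^{-a_1},\dots,e^{-a_d})=\int_{\xi>a}\varphi_\delta(\xi)\,d\xi,\qquad a\in[-\infty,\infty)^d .$$
Put $\omega=\max_k\xi_k-\min_k\xi_k$. The family is called *regular* if the following conditions hold.

**(C1)** The density $\varphi_\delta(\xi)$ is positive and $C^3$ in $(\delta,\xi)$. For $\delta$ in a compact set there is a constant $C$ such that $\varphi_\delta(\xi)\le C\exp(-\max_k\xi_k-\omega/C)$, and such that all partial derivatives of $\log\varphi_\delta(\xi)$ in $(\delta,\xi)$ of orders one to three are bounded by $C(1+\omega)^C$.

**(C2)** To each coordinate $\delta_i$ belongs a non-empty set $E_i$ of pairs of components. The margin of $\mathfrak C_\delta$ on a set $J$ of components depends only on those $\delta_i$ for which $J$ contains a pair from $E_i$. For $e\in E_i$, the value $\chi_e$ at $(1,1)$ of the margin on $e$ is a function of $\delta_i$ alone, with continuous non-vanishing derivative.

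**Example 2.1** (Clayton family). For $\mathfrak C_\delta(u)=(\sum_k u_k^{-\delta})^{-1/\delta}$, $\delta>0$, we have
$$\varphi_\delta(\xi)=\prod_{j=1}^{d-1}(1+j\delta)\;e^{\delta\sum_k\xi_k}\Big(\sum_ke^{\delta\xi_k}\Big)^{-d-1/\delta}\le Ce^{-\max_k\xi_k-\delta\omega}.$$
The derivatives of $\log\sum_k e^{\delta(\xi_k-\xi_1)}$ grow at most polynomially in $\omega$, which gives (C1). Condition (C2) holds with $E_1$ the set of all pairs and $\chi_e=2^{-1/\delta}$.

**Example 2.2** (Hüsler–Reiss family). Here $\delta=(\delta_{jk})$ is a symmetric matrix with zero diagonal. The density $\varphi_\delta(\xi)$ is $e^{-\xi_1}$ times a normal density in $(\xi_k-\xi_1)_{k\ge2}$, with means $-\delta_{1k}/2$ and positive definite covariance matrix $((\delta_{1j}+\delta_{1k}-\delta_{jk})/2)_{j,k\ge2}$. Since $\log\varphi_\delta+\xi_1$ is quadratic in these differences, (C1) holds. Margins correspond to submatrices. Hence (C2) holds with the single pair $\{j,k\}$ belonging to $\delta_{jk}$, and $\chi_{\{j,k\}}=2\Phi(-\sqrt{\delta_{jk}}/2)$.

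#### The observation scheme

We use the scheme of [9]. For a jump $x$ in $[0,t]$ put $y_k=\log(x_k/\varepsilon)$ and $A=\{k:y_k>0\}$. If $A\neq\emptyset$, we observe $o=(A,(y_k)_{k\in A})$. The number $n_k$ of observed jumps in component $k$ has mean
$$N_k=tc_k\varepsilon^{-\alpha_k}.$$
By homogeneity the points $y$ form a Poisson process with intensity
$$F(y)=\alpha_1\cdots\alpha_d\,\varphi_\delta(\xi),\qquad \xi_k=\alpha_ky_k-\log N_k .$$
The observations $o_i$ therefore have intensity and log-likelihood
$$f(o)=\int_{y_k\le0,\ k\notin A}F(y)\prod_{k\notin A}dy_k,\qquad l=\sum_i\log f(o_i)-\int f .$$
Integrals over $o$ include the sum over $A\ne\emptyset$. By (C1), on $\{\max_k y_k>0\}$ the function $F$ and its parameter derivatives up to order three are bounded by $Ce^{-|y|/C}$, locally uniformly in the parameters. We may thus differentiate under these integrals.

#### The two models

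For each model we fix a parameter vector $\eta$ and a diagonal rate matrix $\Lambda$.

**Model I (different margins).** The dimension is fixed, the copula family is regular, and $\eta=((\log N_k,\log\alpha_k)_{k\le d},\delta)$. The entry of $\Lambda$ is $\sqrt{N_k}$ for $\log N_k$ and for $\log\alpha_k$. For $\delta_i$ it is $\sqrt{R_i}$, where
$$R_i=\max_{\{j,k\}\in E_i}\min(N_j,N_k).$$

**Model II (common margins).** The dimension $d\ge2$ is arbitrary, the copula is Clayton, and $c_k=c$, $\alpha_k=\alpha$, $N_k=N$ for all $k$. We set
$$p=1/\delta,\qquad\theta=\alpha\delta,\qquad L=\log d,\qquad M=\frac{NL^p}{\Gamma(p+1)},$$
$$\eta=(\log M,\log p,\log\theta),\qquad\Lambda=\operatorname{diag}(\sqrt M,\sqrt M,\sqrt{Nd}).$$

All limits refer to a sequence of experiments, whose index is suppressed. Along it $t$, $\varepsilon$, the true parameters and, in Model II, the dimension may vary. We require only:

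**(A)** $N_*:=\min_kN_k\to\infty$, and the $\alpha_k$ and $\delta$ stay in compact subsets of their domains.

In Model II we use a frailty representation in the manner of Marshall and Olkin [16]:
$$N\Big(\sum_ke^{\theta y_k}\Big)^{-p}=\int_0^\infty\frac{Nz^{p-1}}{\Gamma(p)}\prod_k\exp(-ze^{\theta y_k})\,dz .$$
Thus each jump carries a latent mark $z$, given which its coordinates are i.i.d. and positive with probability $e^{-z}$. Given also $y_k>0$, the variable $\theta y_k$ is distributed as
$$V_z=\log(1+U/z),\qquad U\text{ standard exponential}.\tag{2.1}$$
Moreover $f(o)=\int_0^\infty G(z,o)\,dz$, where
$$G(z,o)=\frac{Mp}{z}\Big(\frac zL\Big)^p(1-e^{-z})^{d-|A|}\prod_{k\in A}z\theta\exp(\theta y_k-ze^{\theta y_k}).\tag{2.2}$$

## 3 Two-step parameter estimation

**Step 1:** Compute the preliminary estimate $\tilde\eta$ described below.

**Step 2:** Set
$$\hat\eta=\tilde\eta-\big(\nabla^2l(\tilde\eta)\big)^{-1}\nabla l(\tilde\eta).$$

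Step 2 is Le Cam's one-step correction; cf. van der Vaart [17], Section 5.7. We need a first step which has rate $\Lambda$ in every coordinate, and the IFM estimate does not have this property in general. Undefined estimates are given arbitrary values. The proofs show that this occurs with probability tending to zero.

### 3.1 The first step for different marginal parameters

Take $\tilde N_k=n_k$, and let $1/\tilde\alpha_k$ be the mean of the observed values of $y_k$.

For $\delta_i$, choose a pair $e=\{j,k\}\in E_i$ which maximises $m_e=\min(n_j,n_k)$. Let $T_e$ be the number of jump times at which both components have one of their $m_e$ largest jumps. We invert the empirical tail dependence coefficient:
$$\tilde\delta_i=\chi_e^{-1}(T_e/m_e).$$

### 3.2 The first step for common marginal parameters

Let $n(m)$ count the observations with $A\cap\{1,\dots,m\}\ne\emptyset$, and let $H_m$ be the maximum of $m$ independent standard exponential variables. Then $n(m)$ is Poisson with mean
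$$\int_0^\infty\frac{Nz^{p-1}}{\Gamma(p)}\,\mathbb P(H_m>z)\,dz=M\,\mathbb E(H_m/L)^p.\tag{3.1}$$
Put $d'=\lfloor\sqrt d\rfloor$ and $\rho_d(p)=\log\mathbb EH_d^p-\log\mathbb EH_{d'}^p$. Define
$$\tilde p=\rho_d^{-1}\Big(\log\frac{n(d)}{n(d')}\Big),\qquad \tilde M=\frac{n(d)}{\mathbb E(H_d/L)^{p}}\bigg|_{p=\tilde p}.$$

For every observation and every pair $\{2j-1,2j\}\subset A$, form
$$Q(\vartheta)=\Big|\log\frac{e^{\vartheta y_{2j-1}}-1}{e^{\vartheta y_{2j}}-1}\Big| .$$
Let $\tilde\theta$ solve $\sum(Q(\vartheta)-\log4)=0$, where the sum runs over all these terms.

## 4 Asymptotic properties of the two-step estimates

Write $\eta_h=\eta+\Lambda^{-1}h$, and let $\mathbb P_h$ be the corresponding law. The normalised score and Fisher information are
$$\Delta=\Lambda^{-1}\nabla l(\eta),\qquad I=\Lambda^{-1}\Big(\int\frac{\nabla f\,\nabla f^\top}{f}\Big)\Lambda^{-1}.$$
For bounded $h$, the passage from $\eta$ to $\eta_h$ changes the $N_k$ and the entries of $\Lambda$ by factors $1+o(1)$. In Model II this holds because $N/M$ is bounded and $|\log L|/\sqrt M\to0$.

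### 4.1 Auxiliary results

The first lemma uses only moments of derivatives under the parameter at which they are evaluated. This is what allows us to dispense with growth conditions on $d$. The idea of controlling a root of the likelihood ratio is taken from Ibragimov and Has'minskii [14].

**Lemma 4.1.** *Consider a sequence of Poisson processes with finite intensities $f_h>0$, where $h$ ranges over open sets exhausting $\mathbb R^r$. Let $f_h$ be $C^3$ in $h$, with derivatives locally dominated by integrable functions. Assume that $\nu\to\infty$ and that, for all $K>0$, all real $m\ge2$ and $j=1,2,3$,*
$$\sup_{|h|\le K}\int\Big|\frac{\nabla^jf_h}{f_h}\Big|^mf_h=O(\nu^{1-jm/2}).\tag{4.1}$$
*Let $l(h)$ be the log-likelihood, and let $\Delta$ and $I$ be the score and information at $h=0$.*

*(a) $I$ is bounded, and $\Delta\to N(0,I_\infty)$ in distribution under $\mathbb P_0$ along subsequences with $I\to I_\infty$. For every $K$,*
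$$\sup_{|h|\le K}|\nabla^2l(h)+I|=O_{\mathbb P_0}(\nu^{-1/2}).$$

*(b) The eigenvalues of $I$ are eventually bounded away from zero if there are statistics $\tilde h$ with*
$$\lim_{b\to\infty}\ \sup_h\ \limsup\ \mathbb P_h(|\tilde h-h|>b)=0.\tag{4.2}$$

*Proof.* (a) Put $\ell=\log f_h$. The chain rule and Young's inequality give
$$|\nabla^j\ell|\le C\sum_{i\le j}|\nabla^if_h/f_h|^{j/i},\qquad|\nabla^jf_h/f_h|\le C\sum_{i\le j}|\nabla^i\ell|^{j/i}.\tag{4.3}$$
Hence (4.1) is equivalent to the same bounds for $\nabla^j\ell$.

Let $\mathcal N_h(g)=\sum_ig(o_i)-\int gf_h$, and let $I(h)$ be the information at $h$. Then
$$\nabla^jl(h)=\mathcal N_h(\nabla^j\ell)+\int(f_h\nabla^j\ell-\nabla^jf_h).$$
The last integral is $0$ for $j=1$ and $-I(h)$ for $j=2$. For $j=3$ it is bounded by
$$C\int(|\nabla\ell||\nabla^2\ell|+|\nabla\ell|^3)f_h=O(\nu^{-1/2}).$$
The same bound applies to $\int|\nabla(f_h\nabla\ell\nabla\ell^\top)|$, so $I(h)-I=O(\nu^{-1/2})$ for $|h|\le K$. The case $j=1$, $m=2$ of (4.1) bounds $I$. The case $j=1$, $m=3$ is Lyapunov's condition for $\Delta$.

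Kunita's inequality (Applebaum [1], Th. 4.4.23) gives, for $m\ge2$,
$$\mathbb E_h|\mathcal N_h(g)|^m\le C_m\Big\{\Big(\int|g|^2f_h\Big)^{m/2}+\int|g|^mf_h\Big\}.$$
With $R(h)=\nabla^2l(h)+I$ we obtain, uniformly for $|h|\le K$,
$$\mathbb E_h|\nabla l(h)|^m=O(1),\qquad\mathbb E_h\big(|R(h)|^m+|\nabla R(h)|^m\big)=O(\nu^{-m/2}).$$

Fix $m>\max(r,2)$ and put $W(h)=e^{(l(h)-l(0))/m}R(h)$. A change of measure and the Cauchy–Schwarz inequality yield
$$\mathbb E_0\big(|W|^m+|\nabla W|^m\big)=\mathbb E_h\big(|R|^m+|\nabla R+m^{-1}R\otimes\nabla l|^m\big)=O(\nu^{-m/2}).$$
Since $m>r$, Morrey's inequality bounds $\sup_{|h|\le K}|W|^m$ by $C\int_{|h|\le K}(|W|^m+|\nabla W|^m)\,dh$. Hence $w:=\sup_{|h|\le K}|W|=O_{\mathbb P_0}(\nu^{-1/2})$.

It remains to remove the exponential factor. The variable $b=K|\Delta|+K^2|I|+1$ is bounded in probability, so $K^2e^{b/m}w<1$ with probability tending to one. On this event, suppose that $l(h)-l(0)=-b$ somewhere in the ball, and choose such an $h$ of least norm. Then $|R|\le e^{b/m}w$ on the segment $[0,h]$. Taylor's formula gives
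$$l(h)-l(0)\ge-K|\Delta|-\tfrac12K^2|I|-\tfrac12>-b,$$
a contradiction. Thus $l-l(0)>-b$ on the ball, and $|R|\le e^{b/m}w$ there.

(b) Suppose that $I\to I_\infty$ along a subsequence, with $I_\infty u=0$ and $|u|=1$. Choose $b$ so that the supremum in (4.2) is below $1/3$, and take $h=3bu$. By (a), $l(h)-l(0)\to0$ in $\mathbb P_0$-probability, so $\mathbb P_h-\mathbb P_0\to0$ in total variation. But the event $\{|\tilde h|\le b\}$ eventually has probability above $2/3$ under $\mathbb P_0$ and below $1/3$ under $\mathbb P_h$. This is a contradiction. $\Box$

The next two lemmas are proved in the Appendix.

**Lemma 4.2.** *Assume (A). In both models the intensities $f_h$ belonging to $\eta_h$ satisfy (4.1) with $\nu=N_*$.*

**Lemma 4.3.** *In Model II let $\alpha$ and $\delta$ be fixed and $d\to\infty$. Then $I\to\operatorname{diag}(1,1,\kappa(p))$, where, with $V_z$ from (2.1),*
$$\kappa(p)=\int_0^\infty\frac{z^{p-1}e^{-z}}{\Gamma(p)}\bigg\{\mathbb E(1+V_z)^2-\frac{(1+\mathbb EV_z)^2}{1+z^2/(1-e^{-z})}\bigg\}dz\in(0,\infty).$$

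### 4.2 Consistency, asymptotic normality and efficiency

**Proposition 4.4.** *Assume (A). In both models $\tilde h=\Lambda(\tilde\eta-\eta)$ satisfies (4.2).*

*Proof.* We show that $\tilde h=O_P(1)$ under $\mathbb P_0$. All bounds follow from Chebyshev's inequality, with constants depending only on compact sets for the $\alpha_k$ and $\delta$. Since the rates at $\eta_h$ and $\eta$ are asymptotically equal, the same bounds at $\eta_h$ give (4.2).

*Model I.* The count $n_k$ is Poisson with mean $N_k$. Given $n_k$, the observed $y_k$ are i.i.d. exponential with rate $\alpha_k$. This settles the marginal parameters.

For $e=\{j,k\}$ put $N_e=\min(N_j,N_k)$. From $\sqrt{n_k}-\sqrt{N_k}=O_P(1)$ we get $m_e=N_e+O_P(\sqrt{N_e})$. In component $k$, the set of the $m_e$ largest jumps and the set of jumps with $\xi_k>-\log N_e$ are nested. The size of the latter set is Poisson with mean $N_e$, so the two sets differ by $O_P(\sqrt{N_e})$ elements. The same holds in component $j$.

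The number of jumps with $\min(\xi_j,\xi_k)>-\log N_e$ is Poisson with mean $\chi_eN_e$. Hence $T_e/m_e=\chi_e+O_P(N_e^{-1/2})$ for each of the finitely many pairs. With probability tending to one the selected pair has $N_e\ge R_i/2$. Now (C2) gives $\tilde\delta_i-\delta_i=O_P(R_i^{-1/2})$.

*Model II.* The derivative $\rho_d'(p)$ is the difference of the means of $\log z$ under the laws of $H_d$ and $H_{d'}$, both tilted by $z^p$. Their density ratio is proportional to the strictly increasing function $(1-e^{-z})^{d-d'}$. Therefore $\rho_d'>0$.

As $d\to\infty$, we have $H_d/L\to1$ and $H_{d'}/L\to1/2$ in probability. Both variables exceed $u\ge1$ with probability at most $2^{1-u}$. So the two expectations occurring in (3.1) converge to $1$ and $2^{-p}$, locally uniformly in $p$ and together with their derivatives. In particular $\rho_d'\to\log2$.

It follows that, uniformly in $d\ge2$ and locally uniformly in $p$, the derivative $\rho_d'$ is bounded away from zero and both counts have means of exact order $M$. Hence $\tilde p-p$ and $\log\tilde M-\log M$ are $O_P(M^{-1/2})$.

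Given $z$ and $A$, the variables $e^{\theta y_k}-1$, $k\in A$, are i.i.d. exponential. Thus the terms $Q(\theta)$ are conditionally i.i.d. absolute values of standard logistic variables, with mean $\log4$. Their expected number is $\lfloor d/2\rfloor2^{-p}N$, whence
$$\sum(Q(\theta)-\log4)=O_P(\sqrt{Nd}).$$
The function $x/(1-e^{-x})$ has derivative at least $1/2$ for $x>0$. Therefore $\sum Q'(\vartheta)\ge T/2$ for all $\vartheta>0$, where $T=\sum|y_{2j-1}-y_{2j}|$ is summed over the same terms. Applying (C1) to the bivariate margin, we see that $\mathbb ET$ has exact order $Nd$ and $\operatorname{Var}T=O(Nd^2)$. So $T/\mathbb ET\to1$ in probability. Consequently $\tilde\theta$ exists with probability tending to one, and $\tilde\theta-\theta=O_P((Nd)^{-1/2})$. $\Box$

The following theorem is our main result. By a *loss function* we mean a bounded continuous function $w\ge0$ with convex symmetric sublevel sets.

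**Theorem 4.5.** *Consider Model I with a regular copula family, or Model II with any sequence of dimensions $d\ge2$. Assume (A), and let $Z$ be a standard normal vector of the same dimension as $\eta$.*

*(a) The eigenvalues of $I$ are eventually bounded away from zero and infinity, and $I^{-1/2}\Delta\to Z$ in distribution. For every $K$,*
$$\sup_{|h|\le K}\Big|l(\eta_h)-l(\eta)-h^\top\Delta+\tfrac12h^\top Ih\Big|=O_P(N_*^{-1/2}).$$

*(b) The two-step estimate satisfies*
$$\Lambda(\hat\eta-\eta)=I^{-1}\Delta+O_P(N_*^{-1/2}),\qquad I^{1/2}\Lambda(\hat\eta-\eta)\xrightarrow{d}Z .$$
*With probability tending to one the full likelihood has a local maximiser with the same expansion.*

*(c) For every loss function $w$ and every sequence of estimates $\check\eta$,*
$$\lim_{K\to\infty}\liminf\ \sup_{|h|\le K}\mathbb E_h\,w\big(I^{1/2}\Lambda(\check\eta-\eta_h)\big)\ge\mathbb Ew(Z).$$
*Equality holds for $\check\eta=\hat\eta$.*

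*Proof.* Part (a) follows from Lemmas 4.1 and 4.2, Proposition 4.4 and Taylor's formula.

A Newton step commutes with the affine map $h\mapsto\eta_h$. At $\tilde h=O_P(1)$, Lemma 4.1 shows that the gradient in $h$ is $\Delta-I\tilde h+O_P(N_*^{-1/2})$ and the Hessian is $-I+O_P(N_*^{-1/2})$. This gives the expansion of $\hat\eta$.

On each ball $|h|\le K$ the log-likelihood is strictly concave with probability tending to one. By (a), its maximum over the ball is interior with asymptotic probability arbitrarily close to one when $K$ is large. The gradient vanishes there, which gives the same expansion. This proves (b).

In the parameter $I^{1/2}h$ the experiments are locally asymptotically normal with identity information. The inequality in (c) is the Hájek–Le Cam minimax theorem for such experiments; see van der Vaart and Wellner [18], Th. 3.11.5. By (b) and Le Cam's third lemma, $I^{1/2}\Lambda(\hat\eta-\eta_h)\to Z$ under $\mathbb P_h$ along every bounded sequence of local parameters. This gives equality. $\Box$

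For growing dimension the limit law is explicit.

**Corollary 4.6.** *In Model II fix $\alpha$ and $\delta$, and let $N\to\infty$ and $d\to\infty$ at arbitrary relative speeds, with $\varepsilon\le1$. Then the efficient estimates obtained from $\hat\eta$ satisfy*
$$\left(\frac{\sqrt M(\log\hat c-\log c)}{\alpha\log\varepsilon-p\log\log d},\ \sqrt M\,\frac{\hat\alpha-\alpha}{\alpha},\ \sqrt M\,\frac{\hat\delta-\delta}{\delta},\ \sqrt{\kappa(p)Nd}\;\frac{\hat\theta-\theta}{\theta}\right)\xrightarrow{d}(Z_1,Z_1,-Z_1,Z_2),$$
*where $M=N(\log d)^{1/\delta}/\Gamma(1+1/\delta)$ and $Z_1,Z_2$ are independent standard normal variables.*

*Proof.* Combine Theorem 4.5 with Lemma 4.3. Then use $\alpha=p\theta$, $\delta=1/p$, $M/(Nd)\to0$ and
$$\log c=\log M+\log\Gamma(p+1)-\log t-p\log\log d+\alpha\log\varepsilon.\qquad\Box$$

**Remark 4.7.** In Model I fix $t$ and the parameters, and let $\varepsilon\to0$. Since $\log c_k=\log N_k-\log t+\alpha_k\log\varepsilon$,
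$$\frac{\log\hat c_k-\log c_k}{\log\varepsilon}=\hat\alpha_k-\alpha_k+o_P(N_k^{-1/2}).$$
This is the degeneracy familiar from [2] and [9]. For the Clayton family $R_1$ is the second largest of the $N_k$. For the Hüsler–Reiss family the optimal rate for $\delta_{jk}$ is $\varepsilon^{-\min(\alpha_j,\alpha_k)/2}$.

## 5 Comparison of estimation procedures

In this section the copula is Clayton. Let $\gamma$ denote the marginal parameters, namely $(\log N_k,\log\alpha_k)_{k\le d}$ in Model I and $(\log N,\log\alpha)$ in Model II.

The IFM estimate $\gamma^\dagger$ of [9] maximises the sum of the marginal log-likelihoods. In Model I it is the marginal estimate of Section 3.1. In Model II, $N^\dagger$ is the average of the $n_k$, and $1/\alpha^\dagger$ is the mean of all observed $y_k$. The estimate $\delta^\dagger$ is obtained from $l^\|(\gamma^\dagger,\cdot)$, where $l^\|$ is the log-likelihood of the observations with $|A|=d$.

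In Model I let $\psi_\gamma$ consist of the $d$ blocks $N_k^{-1}1_{\{k\in A\}}(1,1-\alpha_ky_k)^\top$. In Model II let it be their average. Define
$$(\sigma_\gamma,\sigma_\delta)=1_{\{|A|=d\}}\nabla_{(\gamma,\delta)}\log f,\qquad \psi_\delta=\frac{\sigma_\delta-\psi_\gamma^\top\int\sigma_\gamma\sigma_\delta f}{\int\sigma_\delta^2f},\qquad\psi=(\psi_\gamma^\top,\psi_\delta)^\top .$$
Let $\Lambda^\dagger$ be diagonal, with entries $\sqrt{N_k}$ for the marginal parameters and $\sqrt{N_*}$ for $\delta$. Put $\Sigma=\Lambda^\dagger(\int\psi\psi^\top f)\Lambda^\dagger$.

**Theorem 5.1.** *Assume a Clayton Lévy copula, fixed $\alpha_k$ and $\delta$, and $N_*\to\infty$.*

*(a) Let $d$ be fixed, in either model. Then $\Sigma$ is bounded and its last diagonal entry is bounded away from zero. With probability tending to one, $l^\|(\gamma^\dagger,\cdot)$ has a local maximiser $\delta^\dagger$ such that*
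$$\Lambda^\dagger(\gamma^\dagger-\gamma,\ \delta^\dagger-\delta)\xrightarrow{d}N(0,\Sigma_\infty)$$
*along subsequences with $\Sigma\to\Sigma_\infty$. In Model II, $\Sigma$ is constant.*

*(b) In Model II, for any sequence of dimensions,*
$$\sqrt{N/v_d}\;\frac{\alpha^\dagger-\alpha}{\alpha}\xrightarrow{d}N(0,1),\qquad v_d=\frac{1+(d-1)2^{-1/\delta}}{d}.$$

*(c) In Model II, the asymptotic variance of $\hat\alpha$ is strictly smaller than that of $\alpha^\dagger$ for every fixed $d\ge2$. As $d\to\infty$, their ratio is asymptotic to $2^{1/\delta}\Gamma(1+1/\delta)(\log d)^{-1/\delta}$.*

*Proof.* Put
$$g_1(\xi)=\log\sum_ke^{\delta\xi_k},\qquad g_2(\xi)=\sum_k\xi_ke^{\delta\xi_k}\Big/\sum_ke^{\delta\xi_k}.$$
At $\xi=(x,0,\dots,0)$ and as $x\to\infty$,
$$g_1-\delta x\sim(d-1)e^{-\delta x},\qquad g_2-x\sim-(d-1)xe^{-\delta x}.$$
By analyticity, no non-trivial linear combination of $g_1$ and $g_2$ is affine on an open set.

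(a) The process of common jumps satisfies (4.1) with the scaling $\Lambda^\dagger$. Indeed, (A.1) and (A.2) of the Appendix apply with $k=d$ when $\delta$ is assigned level $d$, and common jumps lie in $\{s>-1\}$. Model II with fixed $d$ is a linear submodel in the coordinates $(\gamma,\delta)$. So Lemma 4.1(a) applies to $l^\|$. In particular, the normalised information of the common jumps is bounded.

Consider the cube on which $\xi'_k:=\xi_k+\log N_*\in(0,1)$ for all $k$. It consists of common jumps and carries the intensity $N_*\varphi_\delta(\xi')$. On this cube $\psi_\gamma$ is affine, while $\sigma_\delta$ is an affine function plus $\delta^{-2}g_1(\xi')-(d+1/\delta)g_2(\xi')$. Thus the squared $L^2(f)$-norms of $\sigma_\delta$ and of the numerator of $\psi_\delta$ are at least a constant times $N_*$. The assertions on $\Sigma$ follow.

The explicit formula for $\gamma^\dagger$ gives $\gamma^\dagger-\gamma=\mathcal N_0(\psi_\gamma)$ up to errors $o_P(N_k^{-1/2})$ in the respective coordinates. Insert this into the uniform expansion of the $\delta$-score from Lemma 4.1(a). As in the proof of Theorem 4.5(b), we find a local maximiser with $\delta^\dagger-\delta=\mathcal N_0(\psi_\delta)+o_P(N_*^{-1/2})$. Finally $\int|\Lambda^\dagger\psi|^3f=O(N_*^{-1/2})$, so Lyapunov's theorem applies.

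(b) Put $\psi_\alpha=(Nd)^{-1}\sum_{k\in A}(1-\alpha y_k)$. The sum of all observed $\alpha y_k$, divided by $Nd$, has mean one and variance at most $2/N$. Hence $\alpha^\dagger/\alpha-1=\mathcal N_0(\psi_\alpha)(1+o_P(1))$.

Write $T(a,b)=(e^{\delta a}+e^{\delta b})^{-1/\delta}=e^{-b}T(a-b,0)$. Then
$$\frac1N\int_{\{1,2\}\subset A}(1-\alpha y_1)(1-\alpha y_2)f=\int_0^\infty\!\!\int_0^\infty T(a,b)\,da\,db-2\int_0^\infty T(a,0)\,da+T(0,0).$$
By symmetry the double integral equals $2\int_0^\infty T(a,0)\,da$, so the result is $T(0,0)=2^{-1/\delta}$. Therefore $\int\psi_\alpha^2f=v_d/N$. Since $v_d\ge2^{-1/\delta}$ and, by convexity, $\int|\psi_\alpha|^3f\le CN^{-2}$, Lyapunov's condition holds uniformly in $d$.

(c) Differentiating $\int\psi_\alpha f=0$ with respect to $\eta$ gives $\int\psi_\alpha\nabla f=\nabla\log\alpha$. By Theorem 4.5, the asymptotic variance of $\log\hat\alpha$ is thus the squared $L^2(f)$-norm of the projection of $\psi_\alpha$ onto the span of the three scores.

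On $\{|A|=d\}$ these scores are $1$, a constant minus $pg_1$, and an affine function minus $(p+d)\delta g_2$. Their span contains no non-constant affine function, so it does not contain $\psi_\alpha$. For fixed $d$ both variances are proportional to $1/N$, and the strict inequality follows. The ratio for $d\to\infty$ is obtained from (b) and Corollary 4.6. $\Box$

**Remark 5.2.** (i) For $d=2$ and common margins, Theorem 5.1 covers the setting of Th. 4.8 in [9], without its assumption $b\ne0$. It also corrects the covariance matrix given in the arXiv version of that paper. The limit variance of $\sqrt{2N}(\alpha^\dagger-\alpha)$ is $\alpha^2(1+2^{-1/\delta})$, not $\alpha^2$. The discrepancy arises in Lemma 4.6 of [9], where the pooled marginal observations are treated as independent.

The simulation in [9] agrees with the corrected value. For $c=t=1$, $\alpha=1/2$, $\delta=2$ and $\varepsilon=10^{-5}$, the corrected formula gives the standard deviation $0.0260$ and the uncorrected one gives $0.0199$. Table 1 of [9] reports a root mean squared error of $0.0257$.

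(ii) Fix $t$ and the parameters, with $\alpha_1\ge\dots\ge\alpha_d$, and let $\varepsilon\to0$. Then $\hat\delta$ has exact rate $\varepsilon^{-\alpha_2/2}$ and $\delta^\dagger$ has exact rate $\varepsilon^{-\alpha_d/2}$. The IFM method therefore loses a power of $\varepsilon$ whenever $\alpha_d<\alpha_2$.

## Appendix

We repeatedly use Jensen's inequality in the following form. If $f$ is obtained from a positive function $F$ by integrating out some variables, and $\partial$ is a parameter derivative of any order, then
$$|\partial f/f|^mf\le\int|\partial F/F|^mF,\qquad m\ge1.\tag{J}$$

*Proof of Lemma 4.2 for Model I.* Relabel the components so that $N_1\ge\dots\ge N_d$ at $h=0$. Assign *level* $k$ to the parameters of component $k$, and level $\min_{e\in E_i}\max e$ to $\delta_i$. A parameter of level $k$ then has rate $\sqrt{N_k}$. By (C2) it does not affect the law of the first $k-1$ components.

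We now work at $\eta_h$ with $|h|\le K$, where the $N_k$ remain ordered up to factors $1+o(1)$. Let $\partial$ be a partial derivative in $h$ of order $j\le3$, and let $k$ be the highest level involved. It suffices to prove
$$\int|\partial f/f|^mf\le CN_k^{1-jm/2}.$$

Put $s=\max_i\xi_i+\log N_k$. Differentiation with respect to $\log\alpha_i$ produces a factor $\alpha_iy_i=\xi_i+\log N_i$. For $i\le k$,
$$N_i^{-1/2}(1+|\alpha_iy_i|)\le N_i^{-1/2}\big(1+|\log(N_i/N_k)|\big)(1+|s|+\omega)\le CN_k^{-1/2}(1+|s|+\omega).$$
Hence (C1) gives
$$|\partial F/F|\le N_k^{-j/2}W,\qquad W=C(1+|s|+\omega)^C.\tag{A.1}$$
Let $\mu$ be the measure with density $F$. In the coordinates $\xi$ its density is at most $CN_ke^{-s-\omega/C}$. So for some $\beta>0$ and all $a,b\ge0$,
$$\int_{s\ge-a}W^m\,d\mu\le C_mN_ke^{2a},\qquad\mu(s\ge-1,\ \omega\ge b)\le CN_ke^{-\beta b}.\tag{A.2}$$

The set $B=\{y:y_i>0\text{ for some }i\ge k\}$ is contained in $\{s>-1\}$. By (J), (A.1) and (A.2), the observations with $A\cap\{k,\dots,d\}\neq\emptyset$ contribute at most $CN_k^{1-jm/2}$.

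Now let $A\subset\{1,\dots,k-1\}$. Let $g(o)$ be the intensity of those points of $B$ whose first $k-1$ coordinates produce the observation $o$. Then $f+g$ is the observed intensity for the first $k-1$ components alone. It does not depend on parameters of level $k$, so $\partial f=-\partial g$. On $\{g\le f\}$ we get
$$|\partial f/f|^mf=|\partial g|^mf^{1-m}\le|\partial g/g|^mg .$$
By (J), this contribution is again bounded by $N_k^{-jm/2}\int_BW^md\mu$.

On $\{g>f\}$ we apply (J) to $f$ itself. It remains to show that $\int_DW^md\mu\le CN_k$, where $D$ is the set of points $y$ whose observation satisfies $A\subset\{1,\dots,k-1\}$ and $g>f$. Put $s'=\max_{i\in A}\xi_i+\log N_k$. This is a function of $o$, and $s'\le s$. So the part of $D$ with $s'\ge-1$ is covered by (A.2).

For $a=1,2,\dots$ let $D_a$ be the part with $-a-1\le s'<-a$. A point of $B$ contributing to $g(o)$ for such an $o$ has $s>-1$, and hence $\omega\ge a-1$. Since $f<g$ there, (A.2) gives $\mu(D_a)\le CN_ke^{-\beta a}$. Also $D_a\subset\{s\ge-a-1\}$. Hölder's inequality with exponent $r$ yields
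$$\int_{D_a}W^md\mu\le\mu(D_a)^{1-1/r}\Big(\int_{s\ge-a-1}W^{mr}d\mu\Big)^{1/r}\le CN_ke^{-\beta a(1-1/r)+2a/r}.$$
For $r>1+2/\beta$ these bounds are summable in $a$. $\Box$

*Proof of Lemma 4.2 for Model II.* By (J) and (4.3) it suffices to show, for derivatives in $h$ and $m\ge2$, that
$$\int|\nabla^j\log G|^mG\le CN^{1-jm/2},\qquad j=1,2,3.\tag{A.3}$$
The integral runs over $z>0$ and all observations. By (2.2), $\log G$ is a sum of functions of one coordinate of $\eta$ each, so mixed derivatives vanish.

Under the measure $G/M$, the variable $u=z/L$ has density
$$pu^{p-1}\big(1-(1-d^{-u})^d\big)\le pu^{p-1}\min(1,2^{1-u}).\tag{A.4}$$
The derivatives of $\log G$ with respect to $\log M$ and $\log p$ are bounded by $1+p|\log u|$. They contribute at most $CM^{1-jm/2}\le CN^{1-jm/2}$.

The $j$-th derivative with respect to $\log\theta$ is $\sum_k\tau_j(z,y_k)$, where, with $v=\theta y$,
$$\tau_j(z,y)=1_{\{y>0\}}\big(1_{\{j=1\}}+v-z(v\partial_v)^je^v\big).$$
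In the representation (2.1) we have $zve^v=(z+U)V_z\le U(1+V_z)$. Therefore $|\tau_j|\le C(1+U)(1+V_z)^j$ on $\{y>0\}$. Since $V_z\le\log(1+U)+\log^+(1/z)$ and $\mathbb P(y_k>0\mid z)=e^{-z}$,
$$\int_0^\infty\mathbb E(|\tau_j|^m\mid z)\,z^{p-1}dz\le C_m .$$

Given $z$, the variables $\tau_1(z,y_k)$ are i.i.d. and centred; see (A.5) below. The Marcinkiewicz–Zygmund inequality gives $\mathbb E(|\sum_k\tau_1|^m\mid z)\le Cd^{m/2}\mathbb E(|\tau_1|^m\mid z)$. After normalisation, the contribution for $j=1$ is at most $CN^{1-m/2}$. For $j=2,3$, Minkowski's inequality gives the bound $CNd^m(Nd)^{-jm/2}\le CN^{1-jm/2}$. This proves (A.3) with constants independent of $d$. $\Box$

*Proof of Lemma 4.3.* Let $\|\cdot\|$ be the norm of $L^2(G)$. The map $\mathcal Pw=f^{-1}\int wG\,dz$ is the orthogonal projection onto functions of the observation. The matrix $I$ is the Gram matrix of $\mathcal Pw_1,\mathcal Pw_2,\mathcal Pw_3$, where
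$$w_1=M^{-1/2},\qquad w_2=M^{-1/2}(1+p\log(z/L)),\qquad w_3=(Nd)^{-1/2}\sum_k\tau_1(z,y_k).$$
Write $\hat z=-\log(|A|/d)$ and $\lambda(dz)=z^{p-1}dz/\Gamma(p)$. Let $[x]_b$ denote $x$ clipped to $[-b,b]$.

*The first two scores.* The density (A.4) converges to $pu^{p-1}1_{\{u<1\}}$, under which $-p\log u$ is standard exponential. By dominated convergence, the Gram matrix of $w_1,w_2$ tends to the identity.

Clearly $\mathcal Pw_1=w_1$. For $z=uL$ with fixed $0<u<1$, the count $|A|$ is binomial with mean $d^{1-u}\to\infty$, so $\hat z/L\to u$ in probability. Approximate $w_2$ by the observable function $M^{-1/2}[1+p\log(\hat z/L)]_b$. Letting first $d\to\infty$ and then $b\to\infty$, we obtain $\|w_2-\mathcal Pw_2\|\to0$.

*Decomposition of the third score.* The score of one censored coordinate with respect to $\log z$ is
$$\zeta(z,y)=1_{\{y>0\}}(1-ze^{\theta y})+1_{\{y\le0\}}\frac z{e^z-1}.$$
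On $\{y>0\}$ put $X=z+U$, so that $\zeta=1-X$ and $\tau_1=1+(1-X)V_z$. Partial integration gives $\mathbb E[(1-X)g(X)]=-\mathbb E[Xg'(X)]-zg(z)$ for smooth $g$ with $g,g'$ of polynomial growth. Taking for $g(X)$ the variables $V_z$, $\tau_1$ and $V_z\tau_1$, and computing the moments of $\zeta$ directly, we find conditionally on $z$:
$$\begin{gathered}\mathbb E\zeta=\mathbb E\tau_1=0,\qquad\mathbb E\zeta^2=e^{-z}\Big(1+\frac{z^2}{1-e^{-z}}\Big),\\ \mathbb E\zeta\tau_1=e^{-z}(1+\mathbb EV_z),\qquad\mathbb E\tau_1^2=e^{-z}\,\mathbb E(1+V_z)^2 .\end{gathered}\tag{A.5}$$
Put $a(z)=\mathbb E\zeta\tau_1/\mathbb E\zeta^2$, $\tau^*=\tau_1-a\zeta$ and $J(z)=\mathbb E\tau^{*2}$. Then $0<J\le\mathbb E\tau_1^2$, so $\kappa(p)=\int J\,d\lambda$ is positive and finite. We write $w_3=w^*+w_a$, where
$$w^*=N^{-1/2}S(z),\qquad S(z)=d^{-1/2}\sum_k\tau^*(z,y_k),\qquad w_a=(Nd)^{-1/2}a(z)\sum_k\zeta(z,y_k).$$

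*The part $w_a$ is lost under projection.* From (2.2), $\partial_z(zG)=(p+\sum_k\zeta)G$. For $a_0\in C_c^1(0,\infty)$, partial integration in $z$ gives
$$\mathcal Pw_{a_0}=-(Nd)^{-1/2}\,\mathcal P(za_0'+pa_0).$$
Hence $\|\mathcal Pw_{a_0}\|^2\le C/d$. Moreover, for every $d$,
$$\|w_a-w_{a_0}\|^2\le\int(a-a_0)^2\,\mathbb E\zeta^2\,d\lambda .$$
The right-hand side can be made arbitrarily small, since $a^2\mathbb E\zeta^2\le\mathbb E\tau_1^2$ is integrable. Thus $\|\mathcal Pw_a\|\to0$.

*The part $w^*$ is retained.* Fix $z$. Then $S(z)\to N(0,J(z))$ in distribution, the fourth moments of $S(z)$ are bounded, and $\mathbb P(A=\emptyset\mid z)\to0$. Since $\mathbb E(S(z)^2\mid z)=J(z)$, dominated convergence gives $\|w^*\|^2\to\kappa(p)$.

For fixed $z$ we also have $\hat z-z=O_P(d^{-1/2})$ and $\mathbb E\,\partial_z\tau^*=-z^{-1}\mathbb E\tau^*\zeta=0$. The function $\tau^*(z,y)$ is a finite linear combination of square integrable functions of $y$, with coefficients smooth in $z$. A Taylor expansion therefore gives $S(\hat z)-S(z)\to0$ in probability.

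Consider the observable function $\bar w=N^{-1/2}[S(\hat z)]_b1_{\{0<\hat z\le b\}}$. By Markov's inequality, $\mathbb E(N\bar w^2\mid z)\le b^2e^{b-z}$, which is $\lambda$-integrable. Hence, with $Z_1$ standard normal,
$$\limsup_{d\to\infty}\|w^*-\bar w\|^2\le\int\mathbb E\Big(\sqrt{J(z)}\,Z_1-\big[\sqrt{J(z)}\,Z_1\big]_b1_{\{z\le b\}}\Big)^2\lambda(dz).$$
The right-hand side tends to zero as $b\to\infty$. So $\|w^*-\mathcal Pw^*\|\to0$, and therefore $\|\mathcal Pw_3-w^*\|\to0$.

*The mixed terms.* For $i=1,2$ and fixed $b$, (A.4) gives $\|w_i1_{\{z\le b\}}\|\to0$. On the other hand, $\|w^*1_{\{z>b\}}\|^2\le\int_b^\infty J\,d\lambda$ is small for large $b$, uniformly in $d$. Thus $\langle w_i,w^*\rangle\to0$, and $I\to\operatorname{diag}(1,1,\kappa(p))$. $\Box$
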